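# Reproducible Consensus Embedding: A Sharp Threshold at Half of the Neighborhood Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how many independent runs of a randomized dimensionality reduction method are needed for a consensus that is both reproducible and faithful to local structure. A consensus rule sees only the runs, which embed $n$ points in a fixed dimension. We call it reproducible if two independent batches, processed with a common seed, give nearly the same $k$-nearest-neighbor graph. We construct a reproducible rule that turns runs of mean neighborhood recall $r$ into a consensus of expected recall at least $r/(2-r)-\epsilon$. It uses $\mathrm{poly}(k/\epsilon)$ runs, independently of $n$, and needs no assumption on their distribution. In particular, half of the recall can always be retained, up to $\epsilon$. We prove that one half is optimal. For every $c>1/2$, all sufficiently large fixed $k$ and all sufficiently small fixed $\epsilon$, retaining a fraction $c$ for all distributions of runs requires $n^{1-o(1)}$ runs, even with unlimited computation. Conversely, $O(\epsilon^{-4}n\log n)$ runs suffice to retain all of the recall, up to $\epsilon$.

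## 1 Introduction

Methods such as $t$-SNE and UMAP are used to display which observations are neighbors in a high-dimensional data set. Their output changes with the initialization, the hyperparameters and the imputation of missing values. Two analysts can therefore obtain different neighborhoods from the same data.

A natural remedy is to combine many runs. Tomo and Yoneoka (2025) put this idea on a statistical footing. They treated the runs as independent draws from a probability measure and defined the median consensus embedding (MCE) as their geometric median. They showed that it converges to the population median when the latter is unique. They also noted that convergence gives no guarantee for quality measures such as nearest-neighbor preservation, and left this question for future work.

The question is basic to any consensus method. Reporting one run keeps the quality of the runs but need not be reproducible. Reporting a fixed picture is reproducible but uninformative. A useful consensus must do both jobs with an affordable number of runs. We determine how far this is possible, and make the following contributions.

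1. We propose patch consensus embedding (PCE), which assembles a picture from small local pieces. With a number of runs independent of $n$, it is reproducible under a shared seed and has recall at least $r/(2-r)-\epsilon$ when the runs have recall $r$. For large $n$, it also stays as close to a prescribed global layout as an average run does, up to $\epsilon$.
2. We prove that a reproducible rule which sees only the runs needs $n^{1-o(1)}$ of them to guarantee any fixed fraction of their recall above one half. This is a worst-case bound over distributions of runs, for large fixed $k$ and small fixed $\epsilon$. It uses no complexity assumption.
3. We give a reproducible rule that loses only $\epsilon$ in recall with $O(\epsilon^{-4}n\log n)$ runs, so the exponent in the lower bound is exact.
4. We give an example in which the population MCE has recall zero although 99% of the runs have recall one. We also show that no rule without a seed can match the guarantee of PCE.

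Section 2 gives the setup and reviews earlier work. Section 3 presents the method and the main theorems, and Section 4 completes the algorithm. Section 5 contains the two examples, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries and Related Works

### 2.1 Problem Setup

Fix the embedding dimension $p\ge1$. The letter $C$ denotes constants depending only on $p$. Let $h\in\mathbb R^{n\times q}$ be the data, and let $\mathcal Y$ be the set of $y\in\mathbb R^{n\times p}$ whose rows $y_{(i)}$ have mean zero and mean squared norm one.

Fix $1\le k<n$. The *neighbor graph* $G(y)$ of a configuration consists of the ordered pairs $(i,j)$, $i\ne j$, such that
$$\#\{l\ne i:\|y_{(l)}-y_{(i)}\|\le\|y_{(j)}-y_{(i)}\|\}\le k .$$
Out-degrees are at most $k$. If there are *no ties*, meaning that the distances from each point to the others are distinct, this is the usual $k$-nearest-neighbor graph. The *recall*
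$$Q(y,h):=\frac{|G(y)\cap G(h)|}{nk}$$
is the standard neighborhood preservation score (Lee and Verleysen, 2009).

The runs $y_1,\dots,y_m$ are independent draws from a probability measure $\mu$ on $\mathcal Y$. A *consensus rule* is a measurable map
$$z=\mathcal A(y_1,\dots,y_m;\omega)\in\mathbb R^{n\times p},$$
where the seed $\omega$ is independent of the runs. Let $z'$ be the output for a second, independent batch and the same $\omega$. Only the seed of the rule is shared. The randomness inside the runs is not.

The rule is **$\epsilon$-reproducible** if, for every $\mu$,
$$\mathbb E\,|G(z)\triangle G(z')|\le\epsilon nk .$$
It is **$(c,\epsilon)$-faithful** if, for every $\mu$ and $h$,
$$\mathbb E\,Q(z,h)\ge c\,\mathbb E\,Q(y_1,h)-\epsilon .$$
Let $m^*(n,k,c,\epsilon)$ be the least $m$ for which some rule has both properties.

To measure global agreement between configurations, we use
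$$\rho(y,g):=\min_{O\text{ orthogonal}}\frac1n\sum_i\|Oy_{(i)}-g_{(i)}\| .$$

### 2.2 Consensus Embedding Approaches

Let $X(y)$ be the matrix of pairwise distances of $y$. The population MCE minimizes $\mathbb E\|X(y_1)-X(y)\|_F$ over $y\in\mathcal Y$. Viswanath and Madabhushi (2012) and An and Tang (2025) also combine distance matrices. Sun et al. (2026) instead extract local relations that are consistent across embeddings. Nylund et al. (2026) report that ensembles can maintain or improve quality scores. We know of no earlier bound on the number of runs needed for reproducibility and recall together.

### 2.3 Replicable Algorithms and Lower Bounds

The shared-seed model and the use of random thresholds come from Impagliazzo et al. (2022). They require identical outputs, whereas we require only similar neighbor graphs. Esfandiari et al. (2023) study replicable clustering of sampled data points. Hopkins et al. (2024) study the dependence of replicable estimation on dimension.

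Our construction uses the geometric separators of Miller et al. (1997), stability through entropy regularization (Bousquet and Elisseeff, 2002), and the rounding of Kleinberg and Tardos (2002). The function $r/(2-r)$ comes from this rounding. Bavarian et al. (2020) proved it optimal for correlated sampling by two parties who cannot communicate. Their bound does not apply to a consensus rule, which places all points jointly.

The closest precedent for our lower bound is the work of Fleming and Yoshida (2024). They adapt probabilistically checkable proofs to obtain polynomial lower bounds on the sensitivity of approximation algorithms to one change in the input. We consider independent samples and obtain a sharp constant and a sharp exponent. We use the codes of Moshkovitz and Raz (2010), a variant of the set cover construction of Feige (1998), and a hypercontractive argument in the manner of Bogdanov and Mossel (2011). Using the whole coverage curve of Feige's construction is an idea of Feige, Lovász and Tetali (2004).

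## 3 Proposed Method

We represent a distribution of pictures by weights on local pieces, and select these weights by a strictly convex program.

### 3.1 Definition of Patches and Tilings

Let $0<\epsilon\le1/2$, and set
$$\delta:=(\epsilon/14)^2,\qquad s:=\lceil C_1k\delta^{-p}\rceil,\qquad \Lambda:=C_2\,s\log s,\qquad \lambda:=\delta/\Lambda,$$
where $C_1,C_2$ are sufficiently large in terms of $p$. Let $\Gamma$ be a $\delta$-net of the ball of radius $1/\delta$ about the origin, with $|\Gamma|\le(3/\delta^2)^p$.

A *pattern* on a nonempty set $S\subseteq[n]$ is the neighbor graph of a configuration of $S$ in $\mathbb R^p$ whose pairwise distances are positive and distinct. A *patch* is a triple $P=(S_P,R_P,a_P)$, consisting of a set of at most $s$ points, a pattern on it, and an anchor $a_P\in\Gamma$. We fix a configuration $u^P$ of this kind in the unit ball that realizes $R_P$. We write $P\ni i$ when $i\in S_P$.

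A *tiling* is a family of weights $w_P\ge0$ with $\sum_{P\ni i}w_P=1$ for every $i$. Thus $w^i:=(w_P)_{P\ni i}$ is a probability distribution. Define
$$w_{ij}:=\sum_{P:\,(i,j)\in R_P}w_P,\qquad \mathcal H(w):=\frac1n\sum_i\mathrm{Ent}(w^i),$$
where $\mathrm{Ent}$ is Shannon entropy.

### 3.2 Patch Consensus Embedding

Fix a guide layout $g\in\mathcal Y$, common to all batches. It can be arbitrary. Normalized principal component scores are a natural choice when they are available. From the batch, compute
$$\hat x_{ij}:=\frac1m\sum_{b=1}^m\mathbf 1\{(i,j)\in G(y_b)\},\qquad \hat v:=\frac1m\sum_{b=1}^m\rho(y_b,g).$$
Use the seed to draw $\vartheta$ uniformly from $[\delta,2\delta]$, and let $H:=\{(i,j):\hat x_{ij}\ge\vartheta\}$. Let $\mathcal P(H)$ be the family of patches whose point sets are connected in $H$, ignoring directions. It includes all singletons.

Define the deficit and the displacement of a tiling by
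$$\mathrm{Def}(w):=\Big(\frac1{nk}\sum_{i,j}(\hat x_{ij}-w_{ij})_+^2\Big)^{1/2},\qquad \mathrm{Dis}(w):=\frac1n\sum_Pw_P\sum_{i\in S_P}\|a_P-g_{(i)}\| .$$
Among tilings supported on $\mathcal P(H)$, we minimize
$$\Phi(w):=\mathrm{Def}(w)+(\mathrm{Dis}(w)-\hat v)_+-\lambda\mathcal H(w).\tag{1}$$
The objective is strictly convex, so the minimizer is unique. PCE is the embedding obtained from it by the rounding in Section 4.

### 3.3 Theoretical Analysis

Our main result is the following.

**Theorem 3.1 (Sharp threshold).**

(i) If $0\le c\le1/2$, then $m^*(n,k,c,\epsilon)\le(k/\epsilon)^C$ for all $n>k$ and $0<\epsilon\le1/2$.

(ii) If $1/2<c\le1$, there are $k_0$ and $\epsilon_0>0$, depending only on $c$ and $p$, such that for every fixed $k\ge k_0$ and $0<\epsilon\le\epsilon_0$,
$$m^*(n,k,c,\epsilon)=n^{1+o(1)}\qquad(n\to\infty).$$

It follows from the next three theorems. Write $\psi(r):=r/(2-r)$.

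**Theorem 3.2 (Guarantees for PCE).** Let $0<\epsilon\le1/2$ and $m,n\ge(k/\epsilon)^C$. Then PCE is $\epsilon$-reproducible. Moreover, for every $\mu$, $h$ and guide $g$:

(a) $z$ and $z'$ differ in at most $\epsilon n$ rows in expectation;

(b) $\mathbb E\,Q(z,h)\ge\psi\big(\mathbb E\,Q(y_1,h)\big)-\epsilon$;

(c) $\mathbb E\,\rho(z,g)\le\mathbb E\,\rho(y_1,g)+\epsilon$.

Since $\psi(r)\ge r/2$, PCE keeps half of the recall. Since $1-\psi(r)\le2(1-r)$, it also at most doubles the fraction of missed neighbors. Both statements hold up to $\epsilon$.

**Theorem 3.3 (Lossless consensus).** If $0<\epsilon\le1/2$ and $m\ge C\epsilon^{-4}n\log n$, there is a $(1,\epsilon)$-faithful rule with $\Pr(z\ne z')\le\epsilon/2$. In particular, it is $\epsilon$-reproducible.

**Theorem 3.4 (Lower bound).** For $1/2<c\le1$, there are $k_0(c,p)$ and $\epsilon_0(c)>0$ such that $m^*(n,k,c,\epsilon)\ge n^{1-o(1)}$ for every fixed $k\ge k_0$ and $0<\epsilon\le\epsilon_0$.

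Theorem 3.1(i) follows from Theorem 3.2 when $n\ge(k/\epsilon)^C$, and from Theorem 3.3 for smaller $n$. Theorem 3.1(ii) follows from Theorems 3.3 and 3.4.

## 4 Algorithm Construction

### 4.1 Rounding a Tiling

For every patch $P$, the seed supplies a standard exponential variable $e_P$ and an offset $o_P$ uniform in the ball of radius $\delta$. These variables and $\vartheta$ are all independent. Each point selects a patch and takes its place in it:
$$P(i):=\arg\min_{P\ni i}\frac{e_P}{w_P},\qquad z_{(i)}:=a_{P(i)}+o_{P(i)}+\varsigma\,u^{P(i)}_{(i)} .\tag{2}$$

The scale $\varsigma\in(0,\delta]$ depends only on the seed. We take it so small that, for every possible selection, points in one patch are closer to each other than to any other point, and $z$ has no ties. This is possible almost surely. Indeed, there are finitely many patches, and the distances between their centers $a_P+o_P$ are positive and distinct. Also, no difference of two centers is orthogonal to a vector $u^P_{(j)}-u^P_{(l)}$ with $j\ne l$.

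**Proposition 4.1 (Properties of the rounding).** Let $z,z'$ be obtained from fixed tilings $w,w'$ with the same seed. Then $P(i)$ has law $w^i$, and
$$\Pr\big((i,j)\in G(z)\big)\ge\psi(w_{ij}),\qquad \Pr\big(z_{(i)}\ne z'_{(i)}\big)\le2\,\mathrm{TV}(w^i,w'^i),$$
where $\mathrm{TV}$ is total variation distance.

### 4.2 The Complete Algorithm

> **Algorithm 1 (PCE).** Input: runs $y_1,\dots,y_m$, guide $g$, parameters $k,\epsilon$, and a seed.
>
> 1. Compute $\hat x$ and $\hat v$.
> 2. Form $H$ and list the patches in $\mathcal P(H)$.
> 3. Compute the minimizer $w$ of (1).
> 4. Return the embedding (2).

The program in Step 3 has at most $ne^{\Lambda}$ variables. Its size is linear in $n$ but exponential in the patch size.

## 5 Illustration on Constructed Examples

The first example shows that a unique median need not retain any neighborhoods.

**Proposition 5.1 (The median can lose every neighbor).** For all $k\ge1$ and $0<\eta<1$, there are $n$, $h$ and $\mu$ such that $Q(y_1,h)=1$ with probability $1-\eta$, while the population MCE is unique up to orthogonal maps and has recall zero.

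The second shows that the seed cannot be removed.

**Proposition 5.2 (Necessity of a seed).** Let $k=1$, let $4$ divide $n$, and let $\epsilon<1/144$. For no $m$ is there a deterministic $\epsilon$-reproducible rule satisfying Theorem 3.2(b) for all $\mu$ and $h$.

## 6 Discussion

Up to half of the recall, a reproducible consensus can be obtained from a number of runs that does not grow with the data set. Beyond half, for large $k$ and small $\epsilon$, the worst-case number is almost linear in the number of observations. At that point a lossless consensus is no more expensive, up to a factor $n^{o(1)}$.

The upper bounds apply to any source of independent runs, including random initialization, multiple imputation and randomly drawn hyperparameters. They need neither a unique population median nor concentration of the runs around one picture.

There are several limitations. The lower bound concerns rules that see only the runs, and we do not claim that $t$-SNE or UMAP produces the hard distributions. These distributions have small constant recall, as Theorem 3.2(b) forces when $c$ is close to $1/2$. Whether $\psi(r)$ is optimal at a given value of $r$ remains open. PCE treats one value of $k$, and its constants and running time are not yet practical. An efficient version, and a guarantee for all $k$ simultaneously, are natural next problems.

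## A Proofs of Proposition 4.1 and Theorem 3.2

We begin with the geometric facts used in both the upper and lower bounds.

**Lemma A.1.** Let $y\in\mathbb R^{n\times p}$.

(a) Every in-degree in $G(y)$ is at most $Ck$.

(b) For any $0<\delta<1$, there is a partition of $[n]$ into parts of size at most $Ck\delta^{-p}$ with at most $\delta nk$ edges of $G(y)$ between parts.

(c) If $y,y'$ have no ties and differ in $b$ rows, then $|G(y)\triangle G(y')|\le Ckb$.

(d) For each nonempty $S$, the graph $G(y)\cap S^2$ is contained in a pattern on $S$. There are at most $(2t)^{Ct}$ patterns on a given set of $t$ points.

*Proof.* For each non-isolated vertex $i$, let $B_i$ be the closed ball about $y_{(i)}$ whose radius is the length of its longest outgoing edge, or zero if there is none. Each $B_i$ contains at most $k+1$ of the points. Also, $y_{(j)}\in B_i\cap B_j$ for every edge $(i,j)$.

Following Stone (1977), fix a location and cover $\mathbb R^p$ by $C$ cones with that apex and angular diameter at most $\pi/3$. Consider the balls that contain the apex and have their centers in one cone. The ball with the farthest center contains all these centers. Thus every location lies in at most $Ck$ balls, which gives (a). A sufficiently small enlargement of the balls preserves this bound, so we may assume that their radii are positive.

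The separator theorem of Miller et al. (1997) states the following. If $t$ balls in $\mathbb R^p$ cover each location at most $K$ times, some sphere meets at most $CK^{1/p}t^{1-1/p}$ of them and has at most $\frac{p+1}{p+2}t$ of them on each side. No edge joins the two sides. Make the vertices whose balls meet the sphere singletons, and recurse on each side while it has more than $t_0$ vertices. Charge each removal evenly to the current vertices. The charge to a vertex is bounded by a geometric series with sum $C(k/t_0)^{1/p}$. By (a), each removed vertex meets at most $Ck$ edges. Taking $t_0=Ck\delta^{-p}$ gives (b).

Deleting points cannot destroy an edge between remaining points, so $G(y)\cap S^2\subseteq G(y|_S)$. For (c), let $S$ be the set of unchanged rows. Both $G(y)\cap S^2$ and $G(y')\cap S^2$ have at least $nk-Ckb$ edges. Both lie in $G(y|_S)$, which has at most $nk$ edges. This proves (c).

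For (d), an edge is certified by strict inequalities between distances, so it survives a small generic perturbation. A pattern is determined by the signs of at most $t^3$ quadratic polynomials in $pt$ variables. Warren's (1968) bound on sign patterns gives the count. ∎

*Proof of Proposition 4.1.* The variables $e_P/w_P$ are independent exponentials with rates $w_P$, so $P(i)$ has law $w^i$.

The patches containing $i$ or $j$ have total weight at most $2-w_{ij}$. With probability at least $\psi(w_{ij})$, the one with the smallest $e_P/w_P$ therefore has $(i,j)\in R_P$. Both points then select it, and $(i,j)\in G(z)$ by the choice of $\varsigma$.

If $w_P,w'_P>0$, the probability that $i$ selects $P\ni i$ under both tilings is
$$\Big(\sum_{P'\ni i}\max\Big\{\frac{w_{P'}}{w_P},\frac{w'_{P'}}{w'_P}\Big\}\Big)^{-1}\ge\frac{\min\{w_P,w'_P\}}{1+\mathrm{TV}(w^i,w'^i)} .$$
Summing over $P$ gives at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

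*Proof of Theorem 3.2.* By Lemma A.1(a), all degrees in $H$ are at most $Ck/\delta$. A connected set of size $t$ can be traversed by a walk of length at most $2t$. Hence at most $s(Ck/\delta)^{2s}$ connected sets of size at most $s$ contain a given point. By Lemma A.1(d), each point lies in at most $e^\Lambda$ patches of $\mathcal P(H)$. Thus $0\le\lambda\mathcal H\le\delta$ on the feasible set.

**Step 1: a feasible tiling.** Take a run $y$ of the batch, oriented to attain $\rho(y,g)$. Partition it by Lemma A.1(b). Delete from $G(y)$ the edges between parts, the edges outside $H$, and the edges longer than $\delta/s$.

There are few long edges. At most $\delta^2n$ points lie outside the ball of radius $1/\delta$. Cover that ball by $(Cs/\delta^2)^p$ sets of diameter at most $\delta/s$. A set containing the start of a long edge contains at most $k+1$ points. For $n\ge(k/\epsilon)^C$, there are consequently at most $2\delta nk$ long edges.

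Each remaining component $S$ is connected in $H$, has at most $s$ points, and has diameter at most $\delta$. Give it a pattern containing $G(y)\cap S^2$. Project one of its points onto the ball, and take a nearest net point $a$ as its anchor. For $i\in S$,
$$\|a-y_{(i)}\|\le2\delta+(\|y_{(i)}\|-1/\delta)_+\le2\delta+\delta\|y_{(i)}\|^2 .$$
Giving weight one to these patches defines a tiling. Let $w^0$ be the average of these tilings over the batch. Then $\mathrm{Dis}(w^0)\le\hat v+3\delta$, and
$$\sum_{(i,j)\in H}(\hat x_{ij}-w^0_{ij})_+\le3\delta nk,\qquad \sum_{(i,j)\notin H}\hat x_{ij}^2\le2\delta nk .$$
The minimizer $w$ of (1) therefore satisfies
$$\mathrm{Def}(w)+(\mathrm{Dis}(w)-\hat v)_+\le\sqrt{5\delta}+4\delta\le7\sqrt\delta=\epsilon/2 .\tag{3}$$

**Step 2: recall and layout.** Since $|G(h)|\le nk$, the Cauchy–Schwarz inequality and (3) give
$$\frac1{nk}\sum_{(i,j)\in G(h)}w_{ij}\ge\frac1m\sum_bQ(y_b,h)-\frac\epsilon2 .$$
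The function $\psi$ is increasing, convex and $2$-Lipschitz on $[0,1]$, with $\psi(0)=0$. Proposition 4.1 and Jensen's inequality now give (b).

Given $w$, the expected mean distance from $z_{(i)}$ to $g_{(i)}$ is at most $\mathrm{Dis}(w)+2\delta\le\hat v+\epsilon$. This gives (c).

**Step 3: reproducibility.** Use primes for the second batch, and set
$$\Delta:=\frac{\|\hat x-\hat x'\|_F}{\sqrt{nk}}+|\hat v-\hat v'|,\qquad \beta:=\min\Big\{1,\frac{2s|H\triangle H'|}n\Big\}.$$
Then $|\Phi-\Phi'|\le\Delta$ on all tilings. Since $\sum_{i,j}\mathbb E\hat x_{ij}\le nk$,
$$\mathbb E\|\hat x-\hat x'\|_F^2\le2nk/m .\tag{4}$$
As $0\le\rho(y_b,g)\le2$, we obtain $\mathbb E\Delta\le3/\sqrt m$.

Given the batches, a pair belongs to $H\triangle H'$ with probability at most $|\hat x_{ij}-\hat x'_{ij}|/\delta$. This probability is nonzero for at most $2nk/\delta$ pairs. By Cauchy–Schwarz, $\mathbb E\beta\le4sk\delta^{-3/2}\,\mathbb E\Delta$.

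Write $T(w,w'):=n^{-1}\sum_i\mathrm{TV}(w^i,w'^i)$. Obtain $\tilde w$ from $w$ by breaking every patch that contains an endpoint of an edge of $H\triangle H'$ into singletons with the same anchor. Define $\tilde w'$ likewise. Both tilings are feasible for both programs.

The broken patches satisfy $\sum|S_P|w_P\le\beta n$. Hence $T(w,\tilde w)\le\beta$, the displacement is unchanged, and the deficit changes by at most $\sqrt\beta$. By Fano's inequality, two distributions on at most $e^\Lambda$ elements at total variation distance $t$ have entropies differing by at most $t\Lambda+2\sqrt t$. Thus breaking changes either objective by at most $4\sqrt\beta$. The same holds for $w'$. Optimality of $w'$ gives
$$\Phi(\tilde w')\le\Phi'(w')+\Delta+4\sqrt\beta\le\Phi'(\tilde w)+\Delta+4\sqrt\beta\le\Phi(w)+2\Delta+8\sqrt\beta .$$

By Pinsker's inequality, the entropy of the midpoint of two distributions exceeds their mean entropy by at least $\mathrm{TV}^2/2$. Comparing the minimizer $w$ with $(w+\tilde w')/2$ yields
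$$\lambda\,T(w,\tilde w')^2\le\Phi(\tilde w')-\Phi(w)\le2\Delta+8\sqrt\beta .$$
Together with $T(\tilde w',w')\le\beta$, this gives $\mathbb E\,T(w,w')\le(k/\epsilon)^Cm^{-1/8}$. When $m$ is at least a sufficiently large power of $k/\epsilon$, Proposition 4.1 gives (a), and Lemma A.1(c) gives $\epsilon$-reproducibility. ∎

## B Proof of Theorem 3.3

There are at most $e^{\Lambda_n}$ patterns on $[n]$, where $\Lambda_n=Cn\log n$. Put $\lambda_n:=\epsilon^2/\Lambda_n$. For a distribution $w$ on these patterns, let $w_{ij}:=\sum_{R\ni(i,j)}w_R$. Minimize
$$\mathrm{Def}(w)^2-\lambda_n\mathrm{Ent}(w).$$
Select the pattern minimizing $e_R/w_R$, with exponential variables from the seed, and output a fixed configuration realizing it.

By Lemma A.1(d), the batch supplies a distribution with deficit zero. The minimizer therefore has $\mathrm{Def}(w)\le\epsilon$. The selected pattern has law $w$, so Cauchy–Schwarz gives $(1,\epsilon)$-faithfulness.

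The minimizer has full support, because entropy has infinite slope at zero. With $r_{ij}:=(\hat x_{ij}-w_{ij})_+$, stationarity reads
$$\lambda_n\log w_R=\frac2{nk}\sum_{(i,j)\in R}r_{ij}+\text{constant}.$$
Subtract the equations for two batches, and use $(a_+-b_+)(a-b)\ge(a_+-b_+)^2$. This gives
$$\begin{aligned}
\lambda_n\sum_R(w_R-w'_R)\log\frac{w_R}{w'_R}
&=\frac2{nk}\sum_{i,j}(r_{ij}-r'_{ij})(w_{ij}-w'_{ij})\\
&\le\frac2{nk}\big(\langle r-r',\hat x-\hat x'\rangle-\|r-r'\|_F^2\big)
\le\frac{\|\hat x-\hat x'\|_F^2}{2nk}.
\end{aligned}$$
By Pinsker's inequality and (4), $4\lambda_n\mathbb E\,\mathrm{TV}(w,w')^2\le1/m$. As in Proposition 4.1,
$$\Pr(z\ne z')\le2\,\mathbb E\,\mathrm{TV}(w,w')\le(\lambda_nm)^{-1/2}.$$
This is at most $\epsilon/2$ when $m\ge4\Lambda_n/\epsilon^4$. ∎

## C Proof of Theorem 3.4

We encode binary messages as pictures. The runs will encode noisy random elements of a hidden coset of a large code. If two similar pictures retain more than half of the recall, they must identify approximately the same element of the coset. Two small independent batches cannot agree on such an element. Notation introduced below is local to this appendix.

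### C.1 Cited results and parameters

Write $|w|$ for Hamming weight. We use four known results.

**(E1) Expander codes** (Sipser and Spielman, 1996). There are constants $D$ and $\alpha\in(0,1)$ with the following property. For every large even $N$, some $A\in\mathbb F_2^{(N/2)\times N}$ has $D$ ones per column and $2D$ per row, and satisfies $|Aw|\ge|w|$ whenever $|w|\le\alpha N$. We call its rows *checks*. Put $\mathcal Z:=\ker A$, so that $|\mathcal Z|\ge2^{N/2}$.

**(E2) Expander walks** (Hoory et al., 2006, Section 3). For each $\kappa>0$ there is $\gamma<1$ with the following property. For every fixed $\ell$, there is a list of $O(N)$ tuples of $\ell$ checks such that any set of at least $\kappa N$ checks is avoided by at most a fraction $\gamma^{\ell-1}$ of the tuples.

**(E3) Bipartite locally decode/reject codes** (Moshkovitz and Raz, 2010). There is an absolute constant $C_0$ for which the following holds. Fix $t\ge2$ and $0<\delta_0<1/2$, and take a list of $O(N)$ tuples in $[N]^t$, with $N$ large. There are a bipartite multigraph $(V,U,\mathcal E)$ with $|\mathcal E|\le N^{1+o(1)}$ and alphabets $\Sigma_V,\Sigma_U$ of sizes bounded in terms of $t$ and $\delta_0$.

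Each edge $e$ carries a partial map $\pi_e:\Sigma_V\to\Sigma_U$, a tuple from the list, and a *reading map* $\Sigma_V\to\mathbb F_2^t$. All tuples are carried equally often. Given labels on both sides, an edge is *satisfied* if $\pi_e$ sends its $V$-label to its $U$-label. It *reads* $w\in\mathbb F_2^N$ if its reading map returns the restriction of $w$ to its tuple. Then:

- Every message $w\in\mathbb F_2^N$ has an encoding, which is a labeling under which all edges are satisfied and read $w$.
- Every labeling of $U$ has a list of at most $l:=(t/\delta_0)^{C_0}$ messages such that, for every labeling of $V$, at most a fraction $\delta_0$ of the edges are satisfied but read no message on the list.

**(E4) Gaussian hypercontractivity** (O'Donnell, 2014, Chapter 11). If $Y,Y'$ are $\varrho$-correlated standard Gaussian vectors, $0\le\varrho\le1$, and $0\le\varphi\le1$, then
$$\mathbb E\,\varphi(Y)\varphi(Y')\le(\mathbb E\,\varphi(Y))^{2/(1+\varrho)}.$$

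Set
$$\theta:=\frac{c-1/2}{40},\qquad J:=\lceil2/\theta^3\rceil,\qquad \theta_1:=\frac{\theta^2}{J^2},\qquad \delta_0:=\frac{\theta\theta_1^2}{32},\qquad \kappa:=\frac\alpha{16}.$$
Replace each tuple of checks in (E2) by the $t=2D\ell$ coordinates that it involves, and apply (E3). Since $l$ is polynomial in $\ell$, we can fix $\ell$ such that $\gamma^{\ell-1}<\delta_0/l^2$. Let $d$ be a bound on $|\Sigma_V||\Sigma_U|$ that is independent of $N$, and put
$$\tau:=\min\Big\{\frac{\theta\kappa}D,\frac{\theta\delta_0}t\Big\},\qquad \epsilon_0:=\frac{\theta^2}{2d}.$$
All these constants depend only on $c$. Fix $k$ sufficiently large in terms of them and $p$.

Fix any $0<\eta<1/2$, and let $N$ be an even integer nearest to $n^{1-\eta}$. We show that, for all large $n$, no rule with $m\le n^{1-2\eta}$ is both $\epsilon_0$-reproducible and $(c,\epsilon_0)$-faithful. This proves the theorem. Define
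$$L:=\Big\lceil\frac n{(1-\theta)k|\mathcal E|}\Big\rceil,\qquad M:=L|\mathcal E| .$$
Then $L\to\infty$, and $n/(Mk)$ is at most $1-\theta$ and tends to $1-\theta$.

### C.2 A system of overlapping groups

A *slot* is a triple $f=(v,a,j)$ with $v\in V$, $a\in\Sigma_V$ and $j\in[L\deg v]$. There are at most $dM$ slots. A slot is *active* for a message if the encoding gives $v$ the label $a$. Each message has exactly $M$ active slots.

Each of the $n$ points independently joins slots as follows.

1. Choose $\xi\in U$ with probability proportional to its degree.
2. For each $\sigma\in\Sigma_U$, independently choose a uniform edge $e_\sigma=(v_\sigma,\xi)$ at $\xi$.
3. For each pair $(\sigma,a)$ with $\pi_{e_\sigma}(a)=\sigma$, join $(v_\sigma,a,j)$, with $j$ independent and uniform.

A point joins at most $d$ slots. For every message it joins exactly one active slot, which arises when $\sigma$ is the encoded label of $\xi$. For a set $\mathcal T$ of slots, let $\mathrm{cov}(\mathcal T)$ be the probability that this procedure joins some slot in $\mathcal T$.

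Given sets $S_f\subseteq[n]$, called *groups*, define the *load* of $f$ in an embedding $z$ by
$$b_f(z):=k^{-1}|G(z)\cap S_f^2|^{1/2}.$$

**Lemma C.1.** For large $n$, there are groups with the following properties.

(i) Each group has at most $k$ points, each point lies in at most $d$ groups, and two groups share at most one point.

(ii) For each message, the active groups are disjoint and cover at least $(1-\theta)n$ points.

(iii) For every $z\in\mathbb R^{n\times p}$ and every $\mathcal T$,
$$\frac1M\sum_{f\in\mathcal T}b_f(z)\le\mathrm{cov}(\mathcal T)+2\theta .$$

*Proof.* A point joins a given slot $(v,a,j)$ with probability at most
$$\deg v\cdot\frac1{|\mathcal E|}\cdot\frac1{L\deg v}=\frac1M.$$
It joins two given slots with probability at most $d/(LM)$, since the second requires another choice of $j$.

Discard a point if it joins a slot having more than $k$ members, or shares two slots with another point. By Chebyshev's inequality and a union bound, this happens with probability at most
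$$\frac d{\theta^2k}+\frac{d^3k}L\le\frac\theta2.$$
Thus at most $\theta n$ points are discarded with probability at least $1/2$.

By Hoeffding's inequality, the probability that some $\mathcal T$ is joined by more than $(\mathrm{cov}(\mathcal T)+\theta)n$ points is at most $2^{dM}e^{-2\theta^2n}$. This tends to zero because $M\le2n/k$ and $k$ is large. Fix an outcome with at most $\theta n$ discards and no such $\mathcal T$. Let $S_f$ consist of the remaining members of $f$. Then (i) and (ii) hold.

For (iii), partition $z$ by Lemma A.1(b) with parameter $\delta_1:=(\theta/8d)^2$. Let $c_f$ be the number of cut edges inside $S_f$. By (i), $\sum_fc_f\le\delta_1nk$. For a part $B$, call $S_f\cap B$ *large* if it has at least $\delta_1k$ points. The other intersections of $S_f$ contain at most $\delta_1k^2$ ordered pairs in total. Hence
$$k\,b_f(z)\le\sqrt{c_f}+k\sqrt{\delta_1}+\sum_{B:\ S_f\cap B\text{ large}}|S_f\cap B| .$$
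Summed over all slots, the first two terms contribute at most $4d\sqrt{\delta_1}\,n=\theta n/2$, by Cauchy–Schwarz.

A part $B$ has at most $d|B|/(\delta_1k)$ large intersections, and any two share at most one point. By inclusion–exclusion, the last term summed over $\mathcal T$ is at most
$$\Big|\bigcup_{f\in\mathcal T}S_f\Big|+\sum_B\Big(\frac{d|B|}{\delta_1k}\Big)^2\le(\mathrm{cov}(\mathcal T)+\theta)n+\frac{Cd^2\delta_1^{-p-2}}k\,n .$$
The final term is at most $\theta n/2$ for large $k$. Dividing by $Mk\ge n$ gives (iii). ∎

In particular, $0\le b_f(z)\le1$ and $\sum_fb_f(z)\le2M$.

### C.3 Decoding pictures that exceed one half

Let $u\in\mathbb F_2^N$. An edge *passes* with label $a$ if the bits it returns have the same parities as $u$ on all $\ell$ checks of its tuple. A label $a$ at $v$, and each slot $(v,a,j)$, is *valid* if all but a fraction $\delta_0$ of the edges at $v$ pass with that label. Define the score
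$$\mathrm{Sc}_u(z):=\frac1M\sum_{f\text{ valid}}b_f(z)^2 .$$
Each edge of $G(z)$ lies in at most one group, so $\mathrm{Sc}_u(z)\le1$.

Two lists of messages *collide at $u$* if they contain $w$ and $w'$, respectively, with
$$|A(w+u)|\le\kappa N,\qquad |A(w'+u)|\le\kappa N,\qquad |w+w'|\le2\kappa N .$$

**Lemma C.2.** One can assign to each embedding $z$ a list $\mathcal L(z)$ of at most $Jl$ messages, depending only on $G(z)$, with the following property. If $\mathcal L(z)$ and $\mathcal L(z')$ do not collide at $u$, then
$$\mathrm{Sc}_u(z)\le\frac12+16\theta+\frac{|G(z)\triangle G(z')|}{nk}.$$

*Proof.* Throughout, $e=(v,\xi)$ is a uniform edge. For a set $\mathcal T$ of slots, let $p_{v,a}$ be the fraction of the slots $(v,a,\cdot)$ in $\mathcal T$, and let $p_v:=\sum_ap_{v,a}$. Let $r(\xi,\sigma)$ be the conditional probability, given $\xi$, that a point joins $\mathcal T$ through the choices indexed by $\sigma$. These choices are conditionally independent for different $\sigma$. Therefore
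$$\mathrm{cov}(\mathcal T)=1-\mathbb E\prod_\sigma(1-r(\xi,\sigma)),\qquad \mathbb E\sum_\sigma r(\xi,\sigma)\le\mathbb E\,p_v=\frac{|\mathcal T|}M,\tag{5}$$
and
$$r(\xi,\sigma)\le\mathbb E\Big[\min\Big\{1,\sum_{a:\pi_e(a)=\sigma}p_{v,a}\Big\}\,\Big|\,\xi\Big].\tag{6}$$
Call $\sigma$ *popular* at $\xi$ for $\mathcal T$ if $r(\xi,\sigma)\ge\theta$. Popularity is preserved when $\mathcal T$ grows.

**Step 1: the list.** Let $\mathcal T(z):=\{f:b_f(z)\ge\theta\}$, so that $|\mathcal T(z)|\le2M/\theta$. By (5), the mean number of popular labels is at most $2/\theta^2$. It exceeds $J$ with probability at most $\theta$. Choose $J$ labelings of $U$ that together enumerate the popular labels wherever there are at most $J$. Let $\mathcal L(z)$ be the union of their lists from (E3).

**Step 2: few common popular labels.** Let $\mathcal V$ be the set of valid slots in $\mathcal T(z)\cap\mathcal T(z')$. We claim that $\xi$ has a popular label for $\mathcal V$ with probability less than $3\theta$.

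Suppose otherwise. With probability at least $\theta$, such a label is enumerated for both $z$ and $z'$. So one labeling for $z$ and one for $z'$ assign the same $\mathcal V$-popular label $\sigma(\xi)$ on a set $U_0$ of probability at least $\theta/J^2$. By (6), applied to $\mathcal V$,
$$\mathbb E\Big[\mathbf 1\{\xi\in U_0\}\min\Big\{1,\sum_{a:\pi_e(a)=\sigma(\xi)}p_{v,a}\Big\}\Big]\ge\theta_1 .$$
By Markov's inequality, $p_v>4/(\theta\theta_1)$ with probability at most $\theta_1/2$. Give $v$ the label $a$ with probability $p_{v,a}/p_v$, and an arbitrary label if $p_v=0$. In expectation, at least a fraction $\theta\theta_1^2/8=4\delta_0$ of the edges have a valid $V$-label and are satisfied under both labelings of $U$. Fix a labeling attaining this fraction.

Edges with a valid label that do not pass form a fraction at most $\delta_0$ of all edges. The two applications of (E3) exclude at most $2\delta_0$ more. Hence there are $w\in\mathcal L(z)$ and $w'\in\mathcal L(z')$ such that at least a fraction $\delta_0/l^2$ of the edges pass and read both messages.

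Consider the checks that are violated by $w+u$ or contain a coordinate where $w$ and $w'$ differ. At least a fraction $\delta_0/l^2$ of the tuples avoid these checks, so by (E2) there are fewer than $\kappa N$ of them. They include all checks violated by $w'+u$. They also number at least $|w+w'|/2$, by the degrees in (E1). The lists therefore collide, a contradiction.

**Step 3: the constant one half.** Let $\mathcal T\subseteq\mathcal V$ and $x:=|\mathcal T|/M$. For $0\le r\le\theta$ we have $1-r\ge e^{-r/(1-\theta)}$. Step 2, (5) and Jensen's inequality give
$$\mathrm{cov}(\mathcal T)\le1-e^{-x/(1-\theta)}+3\theta\le1-e^{-x}+4\theta .$$
Arrange the loads $b_f(z)$, $f\in\mathcal V$, as a nonincreasing step function $b$ on $[0,\infty)$, with steps of width $1/M$ followed by zero. Lemma C.1(iii) yields
$$\int_0^xb\le1-e^{-x}+6\theta .$$
This holds first at multiples of $1/M$, and then everywhere by concavity of the right side.

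Integrating over level sets, every nonincreasing $\varphi:[0,\infty)\to[0,1]$ satisfies $\int b\varphi\le\int e^{-x}\varphi+6\theta$. Apply this with $\varphi=b$ and then with $\varphi=e^{-x}$:
$$\frac1M\sum_{f\in\mathcal V}b_f(z)^2=\int b^2\le\int_0^\infty e^{-2x}\,dx+12\theta=\frac12+12\theta .$$
Slots with $b_f(z)<\theta$ contribute at most $2\theta$ to the score. Slots with $b_f(z')<\theta$ contribute at most $2\theta+|G(z)\triangle G(z')|/(Mk^2)$. Since $Mk\ge n$, the lemma follows. ∎

### C.4 The distribution of runs

For a message $w$, let $y(w)\in\mathcal Y$ place each active group at a single location. Distinct groups and uncovered points receive distinct locations. By Lemma C.1(ii) and Cauchy–Schwarz,
$$\frac1M\sum_{f\text{ active}}b_f(y(w))^2\ge\Big(\frac{(1-\theta)n}{Mk}\Big)^2-\frac1k\ge1-5\theta .\tag{7}$$

For a real vector, let $\mathrm{sg}$ denote its vector of sign bits. Given $\chi\in\mathbb R^N$, let $\mu_\chi$ be the law of
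$$y\big(\mathrm{sg}(\chi+\tau\zeta)+Z\big),$$
where $\zeta$ is standard Gaussian and $Z$ is independent and uniform on $\mathcal Z$. We take $\chi$ to be standard Gaussian, put $u:=\mathrm{sg}(\chi)$, and draw both batches from $\mu_\chi$.

The noise changes each sign bit with probability $\arctan(\tau)/\pi\le\tau$, and adding $Z$ changes no check. Each edge of the encoding therefore fails to pass with probability at most $t\tau$. By Markov's inequality, the expected fraction of active slots that are invalid is at most $t\tau/\delta_0\le\theta$. With (7),
$$\mathbb E\,\mathrm{Sc}_u(y_1)\ge1-6\theta .\tag{8}$$

**Lemma C.3.** For any rule with $m\le n^{1-2\eta}$, the lists $\mathcal L(z)$ and $\mathcal L(z')$ collide at $u$ with probability at most $2\theta+o(1)$, uniformly over rules.

*Proof.* Fix the seed. Let $W:=\{w:|Aw|\le2\kappa N\}$. By (E1), two elements of $W$ have distance either at most $\alpha N/4$ or greater than $\alpha N$. Being within distance $\alpha N$ is therefore an equivalence relation on $W$. Nonzero elements of $\mathcal Z$ have weight greater than $\alpha N$, so translation by $\mathcal Z$ acts freely on the classes.

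Let $(\zeta_b,Z_b)$ be the variables generating the $b$th run. Put
$$Y:=\frac1m\sum_b(\chi+\tau\zeta_b),\qquad \hat u:=\mathrm{sg}(Y),$$
and define $Y',\hat u'$ for the second batch. By Markov's inequality, both $|\hat u+u|$ and $|\hat u'+u|$ are at most $\kappa N/D$, except with probability $2D\tau/\kappa\le2\theta$. In that case, for a colliding pair $w,w'$, the words $w+\hat u$ and $w'+\hat u'$ lie in $W$ at distance at most $4\kappa N$. They belong to the same class.

For a class $K$, let $F_K$ be the event that $\mathcal L(z)+\hat u$ meets $K$, and define $F'_K$ likewise. It suffices to show that $\sum_K\Pr(F_K\cap F'_K)=o(1)$.

The list size gives $\sum_K\Pr(F_K)\le Jl$. Given $Z_0\in\mathcal Z$, negate $\chi$ and all $\zeta_b$ on the support of $Z_0$, and add $Z_0$ to every $Z_b$. This preserves the joint law and leaves every run unchanged, while replacing $\hat u$ by $\hat u+Z_0$. Hence $\Pr(F_K)=\Pr(F_{K+Z_0})$. Since the action is free,
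$$\Pr(F_K)\le Jl\,2^{-N/2}.$$

A batch is determined by $Y$, the residuals $\zeta_b-\bar\zeta$, and the $Z_b$. The residuals and codewords are independent of $(Y,Y')$ and independent across batches. Thus
$$\Pr(F_K\cap F'_K)=\mathbb E\,\varphi_K(Y)\varphi_K(Y'),\qquad \varphi_K(Y):=\Pr(F_K\mid Y).$$
After rescaling, $Y,Y'$ are standard Gaussian with correlation $m/(m+\tau^2)$. By (E4),
$$\sum_K\Pr(F_K\cap F'_K)\le Jl\,\big(Jl\,2^{-N/2}\big)^{\tau^2/(2m+\tau^2)} .$$
This tends to zero because $N/m\to\infty$. ∎

### C.5 Completion of the proof

Suppose that a rule with $m\le n^{1-2\eta}$ is $\epsilon_0$-reproducible and $(c,\epsilon_0)$-faithful. Lemmas C.2 and C.3 give, for large $n$,
$$\mathbb E\,\mathrm{Sc}_u(z)\le\tfrac12+20\theta .\tag{9}$$

It remains to convert scores into recall for a data set. Given $u$, and independently of the runs and the seed, select each valid group independently with probability $\pi_0:=\theta/(2d)$. Assign each point lying in exactly one selected group to a cluster for that group, and make all other points singleton clusters. Place the clusters at independent uniform locations in $[0,1]^q$. This defines $h$.

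Clusters have at most $k$ points, so pairs within a cluster belong to $G(h)$. A pair in a valid group lies in one cluster with probability between $(1-\theta)\pi_0$ and $\pi_0$, and no other pair can do so. There are at least $n/k$ clusters. By exchangeability of their locations, a pair in different clusters belongs to $G(h)$ with probability at most $k/(n/k-1)$. With $\nu:=\pi_0Mk/n\ge\pi_0$, every embedding $y$ therefore satisfies
$$(1-\theta)\,\nu\,\mathrm{Sc}_u(y)\le\mathbb E_h\,Q(y,h)\le\nu\,\mathrm{Sc}_u(y)+O(k^2/n).$$

Apply faithfulness to each pair $(\mu_\chi,h)$ and average. By (8) and (9),
$$\nu\big(\tfrac12+20\theta\big)+o(1)\ge c\,\nu(1-7\theta)-\epsilon_0 .$$
Since $\epsilon_0=\theta\pi_0\le\theta\nu$, this gives $c\le\frac12+28\theta+o(1)$. This contradicts $c=\frac12+40\theta$. ∎

## D Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Index the points by $(a,b,b')\in[3]\times[k+1]^2$, and let $\phi(t):=(-1,t,1)$. For small $t>0$, define configurations on a line by
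$$y^{\pm}_{(a,b,b')}:=\phi_a(\pm t)+t^2b,\qquad y^0_{(a,b,b')}:=\phi_a(0)+t^2b',$$
and normalize them to lie in $\mathcal Y$. Let $h$ be an isometric copy of $y^+$. Neighbors in $y^\pm$ share $(a,b)$, while neighbors in $y^0$ share $(a,b')$. Thus $Q(y^\pm,h)=1$ and $Q(y^0,h)=0$. Give $y^0$ probability $\eta$ and each of $y^\pm$ probability $(1-\eta)/2$.

We have $X(y^\pm)=X(y^0)\pm tX_1+O(t^2)$ for a nonzero matrix $X_1$. The unit vectors $E_\pm$ from $X(y^0)$ toward $X(y^\pm)$ therefore satisfy $\|E_++E_-\|_F=O(t)$. By convexity of the norm, moving from $X(y^0)$ by any matrix $B\ne0$ increases the median objective by at least
$$\eta\|B\|_F-\tfrac{1-\eta}2\langle E_++E_-,B\rangle .$$
This is positive for small $t$. So $X(y^0)$ is the unique minimizer, even among all matrices. ∎

*Proof of Proposition 5.2.* Divide the points into blocks of four. In each block $b$, fix two disjoint perfect matchings $R^0_b,R^1_b$, each viewed as four ordered pairs. Any choice of one matching per block is the neighbor graph of an embedding.

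For $t\in[0,1]^{n/4}$, let $\mu_t$ choose $R^1_b$ with probability $t_b$ and $R^0_b$ otherwise, independently across blocks. The functions $\phi_b(t):=\Pr(R^1_b\subseteq G(z))$ are polynomials. Apply Brouwer's theorem to the map with coordinates $t_b+\frac12-\phi_b(t)$, clipped to $[0,1]$. At a fixed point, $\phi_b>1/2$ implies $t_b=0$, and $\phi_b<1/2$ implies $t_b=1$.

For a deterministic rule, $z$ and $z'$ are independent. Each block with $\phi_b=1/2$ then contributes at least $1/2$ to $\mathbb E|G(z)\triangle G(z')|$. Reproducibility implies that such blocks form a fraction at most $8\epsilon$ of all blocks.

Choose $h$ to have the matching $R_b^{t_b}$ on every other block. The runs have recall at least $1-8\epsilon$, so Theorem 3.2(b) would require $\mathbb E\,Q(z,h)\ge1-17\epsilon$. However, in each of these blocks, $z$ misses a pair with probability at least $1/2$. Hence $\mathbb E\,Q(z,h)\le7/8+\epsilon$, a contradiction when $\epsilon<1/144$. ∎
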